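# How Many Top Scores Does Calibration Under Label Shift Need? Sharp Thresholds for Source-Calibrated Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent method calibrates confidence under label shift from the predicted class and its confidence alone. This paper determines when any method can do so, and how much further top scores help. We consider classifiers whose score vector is calibrated on the source domain, with any number of classes. Let λ be the smallest eigenvalue of the soft confusion matrix. It is known that the full score vector identifies the shift whenever λ > 0. We prove that the level of λ needed to guarantee calibration is exactly **3/4** for the predicted class, **1/2** for the class and its confidence, and **1/3** for the top m scores, for every fixed m ≥ 2. In the last two cases, the worst-case fraction of Fisher information retained is exactly (2λ−1)₊ and (3λ−1)₊/2. So the second score helps, but no fixed number of further scores improves the worst case. Below each threshold, we construct shifts that unlimited unlabelled data cannot distinguish but that have different accuracies. When the source distribution is known, we also prove matching minimax bounds just above 1/2 for arbitrary shifts, and just above 1/3 for bounded shifts.

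## 1 Introduction

A confidence score is useful when it matches the probability that the prediction is correct. A change in class frequencies destroys this match, and labels from the new domain are seldom available to restore it.

Label-free corrections mostly use one of two inputs: 1) the predicted class, through the inverse confusion matrix (Lipton et al., 2018); 2) the whole score vector, through likelihood maximization or the soft confusion matrix (Saerens et al., 2002; Garg et al., 2020). Target Label-Free Confidence Calibration (TLFCC; Anonymous) takes a middle course. It keeps only the predicted class and its confidence, and argues that changes in the confidence distribution make confusion matrix inversion unnecessary.

This raises a question. Suppose that the score vector reveals every label shift clearly. Must its largest entry reveal enough to calibrate? If not, how many entries are needed? Our contributions, for source-calibrated classifiers, are as follows:

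- We find the exact worst-case information retained by the top $m$ scores, for every $m$. The thresholds for calibration are $3/4,\ 1/2,\ 1/3,\ 1/3,\dots$ for $m=0,1,2,3,\dots$
- We construct invisible shifts below each threshold. A four-class instance shows that the multiclass identity behind TLFCC is false, and that no formula with the same inputs can replace it under its stated hypothesis.
- We give an estimator that uses only TLFCC's target inputs. For a known source and arbitrary shifts, it is minimax optimal up to constants when the guaranteed eigenvalue lies in $(1/2,3/4]$, even among methods that see every score.

## 2 Background and Related Work

Let $Y\in\{1,\dots,K\}$ be the label and $S\in\Delta_{K-1}$ the score vector, with $K\ge2$. Write $\hat Y=\arg\max_kS_k$, $\hat S=\max_kS_k$ and $H=\mathbf 1\{Y=\hat Y\}$. Ties favour the smaller index. The source and target distributions are $P$ and $Q$, and $p_k=P(Y=k)>0$. Unmarked expectations refer to $P$.

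### 2.1 Confidence Calibration

**Definition 1. (Calibrated Source)** *A source is calibrated if $P(Y=k\mid S)=S_k$ for all $k$.*

This is canonical calibration (Vaicenavicius et al., 2019), which the Bayes posterior satisfies. We assume it unless stated otherwise.

**Definition 2. (Reports)** *Let $Z_0=\hat Y$. For $m\ge1$, let $Z_m$ be $S$ with all but its $m$ largest entries set to zero. Let $Z_\infty=S$.*

Thus $Z_1$ is equivalent to $(\hat Y,\hat S)$, the target data of TLFCC. A confidence map $h$ on a report $Z$ has target calibration error

$$\mathrm{ECE}_Q(h)=E_Q\big|Q(H=1\mid h(Z))-h(Z)\big|\ \ge\ \big|Q(H=1)-E_Qh(Z)\big|. \tag{1}$$

### 2.2 Confidence Calibration Under Label Shift

Under label shift, $Q(S\mid Y)=P(S\mid Y)$ and $Q(Y=k)=w_kp_k$ for some weights $w_k\ge0$.

**Definition 3. (Sufficing Report)** *A report $Z$ suffices for calibration if some rule, given $P$ and the target law of $Z$, returns $h$ with $\mathrm{ECE}_Q(h)=0$ for every label shift $Q$.*

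For $v\in\mathbb R^K$, define

$$\|v\|^2=\sum_kp_kv_k^2,\qquad I_Z(v)=E\big[E[v_Y\mid Z]^2\big],\qquad \lambda(Z)=\min_{v\ne0}\frac{I_Z(v)}{\|v\|^2}.$$

The target law of $Z$ has density $E[w_Y\mid Z]$ with respect to its source law. So $\lambda(Z)$ is the smallest ratio, over directions of shift away from $P$, of the Fisher information in $Z$ to that in the true label. It is positive exactly when the law of $Z$ determines $Q$. In that case $Z$ suffices for calibration, with $h=Q(H=1\mid Z)$. In information theory, $\lambda(Z)$ is known as the smallest principal inertia component (Calmon et al., 2017).

We write $\lambda=\lambda(S)$. Since $I_S(v)=E\langle v,S\rangle^2$, this is the smallest eigenvalue of the soft confusion matrix $C_{jk}=E[S_k\mid Y=j]$.

The closest earlier work is Garg et al. (2020). They characterize identifiability from a general report by linear independence, and show that a calibrated $S$ identifies the shift exactly when $\lambda>0$. They attribute the inefficiency of hard predictions to the decrease of a minimum eigenvalue, and illustrate the decrease experimentally. For two classes, Tasche (2021) expresses the Fisher information through the Brier score and notes that coarsening reduces it. Podkopaev & Ramdas (2021) and Popordanoska et al. (2024) calibrate with estimated weights, which presupposes identifiability. To our knowledge, no earlier work bounds $\lambda(Z_m)$ from below in terms of $\lambda$ or locates the thresholds found here.

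## 3 Method

This section addresses two questions: 1) How much information must survive truncation? 2) How can that information be turned into a calibration curve?

### 3.1 Retained Information

**Theorem 1. (Retained Information)** *Every calibrated source satisfies*

$$\lambda(Z_1)\ge2\lambda-1,\qquad \lambda(Z_m)\ge\frac{3\lambda-1}{2}\quad(m\ge2).$$

*Both inequalities are strict if $\lambda<1$. Moreover, $\lambda(Z_0)>0$ whenever $\lambda\ge3/4$. The proof is in Appendix B.*

**Remark on Theorem 1:** The hidden scores may carry most of the probability, so the proof cannot treat them as a small remainder. It merges them into one artificial class and applies Jensen's inequality. Once two scores are reported, every hidden score is at most half of the reported mass. This supplies just enough extra convexity to lower the threshold from $1/2$ to $1/3$.

### 3.2 Theoretical Guarantee

Partition $[0,1]$ into $B$ intervals, called bins. We measure an estimated calibration curve $\hat c$ by

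$$\mathrm{Err}(\hat c)=\sum_bQ(\hat S\in b)\,\big|\hat c_b-Q(H=1\mid\hat S\in b)\big|.$$

**Theorem 2. (Calibration from Truncated Scores)** *Suppose that $P$ is known and $N$ independent target reports are observed.*

*(a) If $\gamma=2\min_kC_{kk}-1>0$, an estimator based on $Z_1$ has $E_Q\mathrm{Err}\le3\gamma^{-1}\sqrt{B/N}$ under every label shift. This part does not need a calibrated source. For a calibrated source, $\gamma\ge2\lambda-1$.*

*(b) If $1\le m\le\infty$ and $\lambda(Z_m)>0$, an estimator based on $Z_m$ has $E_Q\mathrm{Err}\le3\sqrt{WB/(\lambda(Z_m)N)}$ under every label shift with $\max_kw_k\le W$.*

*The proof is in Appendix C.*

**Remark on Theorem 2:** The estimator in (a) is confusion matrix inversion in which each prediction is counted with weight $(2\hat S-1)_+$. This weight makes the matrix diagonally dominant, even when the ordinary confusion matrix is singular. Neither bound involves $K$.

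## 4 Constructing Invisible Shifts

In all the following examples, the classifier is the exact source posterior.

**Theorem 3. (Invisible Shifts)**

*(a) For every $\ell<1/2$, there is a three-class calibrated source with $\lambda\ge\ell$ and two label shifts with the same law of $(\hat Y,\hat S)$, whose accuracies are $1$ and $0$.*

*(b) For all integers $n>m\ge1$, there is a calibrated source with $2n$ equally likely classes and*

$$\lambda=\frac13\Big(\frac{n-m}{n+3m}\Big)^2$$

*that has the following property. For every $\delta\in[-1,1]$, some label shift with weights $1\pm\delta$ leaves the law of $Z_m$ unchanged and has calibration curve*

$$Q(H=1\mid\hat S)=(1+\delta)\hat S.$$

*The accuracy is $0$ at $\delta=-1$ and at least $2/3$ at $\delta=1$.*

*(c) For every $\ell\in[1/2,3/4)$ and $0<g<3-4\ell$, there is a calibrated source with $\lambda\ge\ell$ and two label shifts with the same law of $\hat Y$, whose accuracies differ by more than $g$.*

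*With more classes, the source prior in (a) and (c) can also be made uniform. The proof is in Appendix D.*

**Remark on Theorem 3:** A method that sees only these reports behaves identically under the two shifts. By Eq. 1, its expected calibration error under one of them is at least $1/2$ in (a), $1/3$ in (b), and $g/2$ in (c), at every sample size. For instance, (b) gives a balanced 1000-class problem with $\lambda>0.30$ whose top five scores do not react when half of the classes disappear.

**Consequence for TLFCC:** Theorem 2 of Anonymous expresses $Q(H=1\mid\hat Y=k)$ through $P$ and the target law of $(\hat Y,\hat S)$. Its hypothesis is that correct and wrong predictions of class $k$ have different confidence distributions.

Take the construction for (b) with $m=1$, $n=2$ and $\delta\in\{-\tfrac12,0,\tfrac12\}$. Each class that is predicted appears with confidences $s=1/2$ and $s=2/5$, and is then correct with probability $(1+\delta)s$. These two probabilities differ, so the hypothesis holds at both confidence values. The inputs to the formula do not depend on $\delta$, but $Q(H=1\mid\hat Y=k)$ does. Hence no such formula exists.

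The faulty step is Eq. 18 of that paper, which treats the law of $\hat S$ given $\{Y\ne k,\hat Y=k\}$ as invariant. This is valid for $K=2$. With more classes, that law is a mixture whose proportions shift.

## 5 Results

### 5.1 Exact Thresholds

**Theorem 4. (Exact Worst Case)** *Fix $\ell\in(0,1)$ and a finite $m$. Over all calibrated sources with $\lambda\ge\ell$ and any number of classes, the following table holds. The proof is in Appendix E.*

| Report | Infimum of $\lambda(Z_m)$ | $Z_m$ always suffices for calibration if and only if |
|---|---|---|
| Predicted class, $m=0$ | $0$ | $\ell\ge3/4$ |
| Class and confidence, $m=1$ | $(2\ell-1)_+$ | $\ell\ge1/2$ |
| Top $m$ scores, $m\ge2$ | $(3\ell-1)_+/2$ | $\ell\ge1/3$ |

**Remark on Theorem 4:** The idea behind TLFCC is therefore partly right. Adding the confidence extends the guarantee to exactly the range $1/2\le\ell<3/4$. It also gives an information bound that is free of $K$, which the predicted class lacks at every $\ell<1$. Restricting to mild shifts does not change the thresholds, because mixing both invisible shifts with $P$ leaves a positive accuracy gap.

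### 5.2 Minimax Rates

For given $B$ and $N$, define

$$R_m(\ell,W)=\sup_{P,\ \mathrm{bins}}\ \inf_{\hat c}\ \sup_{Q:\ \max_kw_k\le W}E_Q\mathrm{Err}(\hat c).$$

Here $P$ ranges over calibrated sources with $\lambda\ge\ell$. The estimator knows $P$ and sees $N$ target copies of $Z_m$.

**Theorem 5. (Minimax Rates)** *For $B\ge3$ and $N\ge1$, the following hold up to absolute constants.*

*(a) If $1\le m\le\infty$ and $1/2<\ell\le3/4$, then*

$$R_m(\ell,\infty)\asymp\min\Big\{1,\ \frac1{2\ell-1}\sqrt{\frac BN}\Big\}.$$

*(b) If $2\le m<\infty$ and $1/3<\ell\le1/2$, then*

$$R_m(\ell,2)\asymp\min\Big\{1,\ \sqrt{\frac B{(3\ell-1)N}}\Big\}.$$

*The proof is in Appendix F.*

**Remark on Theorem 5:** In (a), one score is as good as the whole vector. In (b), the required sample size diverges as $\ell\downarrow1/3$ for every finite $m\ge2$. The whole vector keeps the rate $\sqrt{B/N}$ there, by Theorem 2(b).

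## 6 Discussion

**Why Top Scores Fail:** The obstacle is that the reported classes are selected by rank. Consider instead a single label $\tilde Y$ drawn at random from $S$. Then $E[v_Y\mid\tilde Y=k]=(Cv)_k$, so $\lambda(\tilde Y)=\lambda^2$. This is the report behind the soft confusion matrix method. It identifies the shift for every $\lambda>0$, which no fixed number of top scores can do.

**Limitations and Future Work:** The thresholds are worst-case statements, and a particular classifier below a threshold may still permit calibration. Theorem 1 assumes exact source calibration. The upper bounds in Theorems 2 and 5 assume a known source and concern error averaged over bins. The lower bounds also apply when the source must be estimated. Sharpness at $1/3$ uses $K\gg m$, and we do not determine the thresholds for each fixed $K$.

## 7 Conclusion

For source-calibrated classifiers, we have determined how well conditioned a label shift problem must be for truncated scores to guarantee calibration. Reporting the confidence lowers the threshold from $3/4$ to $1/2$, and reporting the runner-up lowers it to $1/3$. When the number of classes is unrestricted, no longer list of fixed length lowers it further.

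## References

Anonymous. Target label-free confidence calibration under label shift. Manuscript under double-blind review.

F. P. Calmon, A. Makhdoumi, M. Médard, M. Varia, M. Christiansen, and K. R. Duffy. Principal inertia components and applications. *IEEE Transactions on Information Theory*, 2017.

S. Garg, Y. Wu, S. Balakrishnan, and Z. C. Lipton. A unified view of label shift estimation. *NeurIPS*, 2020.

Z. C. Lipton, Y.-X. Wang, and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

A. Podkopaev and A. Ramdas. Distribution-free uncertainty quantification for classification under label shift. *UAI*, 2021.

T. Popordanoska, G. Radevski, T. Tuytelaars, and M. B. Blaschko. LaSCal: Label-shift calibration without target labels. *NeurIPS*, 2024.

M. Saerens, P. Latinne, and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: A simple procedure. *Neural Computation*, 2002.

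D. Tasche. Minimising quantifier variance under prior probability shift. arXiv:2107.08209, 2021.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

J. Vaicenavicius, D. Widmann, C. Andersson, F. Lindsten, J. Roll, and T. Schön. Evaluating model calibration in classification. *AISTATS*, 2019.

J. M. Varah. A lower bound for the smallest singular value of a matrix. *Linear Algebra and its Applications*, 1975.

# Appendix

## A Preliminary Lemmas

Any law of $S$ with positive mean defines a calibrated source: take $S$ as the input and draw $Y$ from $S$. For a calibrated source, $p=ES$ and $C_{kk}=ES_k^2/p_k$. We write $e_k$ for the standard basis vectors.

**Lemma 1.** *For every $k$, $C_{kk}\ge\lambda$. The inequality is strict if $\lambda<1$.*

*Proof.* The matrix $E[SS^\top]-\lambda\,\mathrm{diag}(p)$ is positive semidefinite. Its $k$-th diagonal entry is $p_k(C_{kk}-\lambda)$, and its $k$-th row sums to $(1-\lambda)p_k$. A zero diagonal entry would force the whole row to vanish. □

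**Lemma 2.** *For every probability vector $s$ and real vector $u$,*

$$\sum_ks_k(1-2s_k)u_k^2\ge-\langle s,u\rangle^2.$$

*Proof.* Let $A_+$ and $A_-$ be the sums of the positive and negative parts of the numbers $s_ku_k$. Cauchy–Schwarz gives $\sum_ks_ku_k^2\ge(A_++A_-)^2$. Therefore

$$\sum_ks_ku_k^2+\langle s,u\rangle^2\ge(A_++A_-)^2+(A_+-A_-)^2=2(A_+^2+A_-^2)\ge2\sum_ks_k^2u_k^2.\qquad\square$$

**Lemma 3.** *Consider a sequence of calibrated sources with fixed $K$, in which every ratio $p_j/p_k$ with $j\ne k$ tends to $0$ or $\infty$. Then $\lambda-\min_kC_{kk}\to0$.*

*Proof.* The symmetric matrix with entries $E[S_jS_k]/\sqrt{p_jp_k}$ has smallest eigenvalue $\lambda$ and diagonal entries $C_{kk}$. Its off-diagonal entries tend to zero, since $E[S_jS_k]\le\min(p_j,p_k)$. □

## B Proof of Theorem 1

Fix $v$ and $m\ge1$. Put $\kappa=0$ if $m=1$, and $\kappa=1$ if $m\ge2$. Let $T$ be the support of $Z_m$, and define

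$$\tau=\sum_{k\notin T}S_k,\qquad r=\sum_{k\in T}S_kv_k,\qquad x=\sum_{k\notin T}S_kv_k,\qquad\bar x=E[x\mid Z_m].$$

The quantities $T$, $\tau$ and $r$ are functions of $Z_m$, and $E[v_Y\mid Z_m]=r+\bar x$. We claim that

$$E\Big[\sum_kS_k(1-2S_k)v_k^2-\kappa(r+x)^2\ \Big|\ Z_m\Big]\ge-(1+\kappa)(r+\bar x)^2. \tag{2}$$

If $\tau=0$, this is Lemma 2. Suppose that $\tau>0$, so that $|T|=m$, and set $c=\max\{\kappa,(1-2\tau)/\tau\}$. Every $k\notin T$ satisfies two bounds:

- $1-2S_k\ge1-2\tau$, because $S_k\le\tau$.
- $1-2S_k\ge\kappa\tau$. For $m=1$ this says $S_k\le1/2$. For $m\ge2$, two reported scores are at least $S_k$, so $2S_k\le1-\tau$.

Hence $1-2S_k\ge c\tau\ge0$, and Cauchy–Schwarz gives

$$\sum_{k\notin T}S_k(1-2S_k)v_k^2\ge c\tau\sum_{k\notin T}S_kv_k^2\ge cx^2.$$

Since $c\ge\kappa$, the function $x\mapsto cx^2-\kappa(r+x)^2$ is convex. By Jensen's inequality and $c\ge(1-2\tau)/\tau$, the left side of Eq. 2 is at least

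$$\sum_{k\in T}S_k(1-2S_k)v_k^2+\tau(1-2\tau)\Big(\frac{\bar x}\tau\Big)^2-\kappa(r+\bar x)^2.$$

Apply Lemma 2 to the probability vector $((S_k)_{k\in T},\tau)$ and the values $((v_k)_{k\in T},\bar x/\tau)$. It shows that the first two terms sum to at least $-(r+\bar x)^2$. This proves Eq. 2.

Taking expectations in Eq. 2 and using Lemma 1,

$$(1+\kappa)I_{Z_m}(v)\ge2\sum_kp_kC_{kk}v_k^2+\kappa I_S(v)-\|v\|^2\ge\big((2+\kappa)\lambda-1\big)\|v\|^2.$$

The last inequality is strict when $\lambda<1$ and $v\ne0$. Choosing a minimizing $v$ proves both bounds.

For $Z_0$, note that $2S_k-1\le\mathbf 1\{\hat Y=k\}$. If $\lambda\ge3/4$, Lemma 1 gives $C_{kk}>3/4$, so $P(\hat Y=k\mid Y=k)>1/2$ for all $k$. The ordinary confusion matrix is then strictly diagonally dominant, and hence invertible. Thus $\lambda(Z_0)>0$. □

## C Proof of Theorem 2

Put $\nu_b=Q(\hat S\in b)$, $g_b=Q(H=1,\hat S\in b)$ and $F_{kb}=P(H=1,\hat S\in b\mid Y=k)$. The rows of $F$ are nonnegative and sum to at most one. Suppose that functions $\psi_b$ of the report satisfy

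$$E[\psi_b\mid Y=k]=F_{kb}\ \text{ for all }k,b,\qquad\sum_bE_Q\psi_b^2\le V. \tag{3}$$

Let $\hat g_b$ be the target sample mean of $\psi_b$. It is unbiased for $g_b$. Let $\hat\nu_b$ be the empirical mass of bin $b$. Let $\hat c_b$ be $\hat g_b/\hat\nu_b$ clipped to $[0,1]$, or zero if the bin is empty. With $c_b=g_b/\nu_b$,

$$\nu_b|\hat c_b-c_b|\le\hat\nu_b|\hat c_b-c_b|+|\hat\nu_b-\nu_b|\le|\hat g_b-g_b|+2|\hat\nu_b-\nu_b|.$$

Summing over $b$ and applying Cauchy–Schwarz gives $E_Q\mathrm{Err}\le(\sqrt V+2)\sqrt{B/N}$. It remains to establish Eq. 3 with the appropriate $V\ge1$.

**(a)** Let $\phi=(2\hat S-1)_+$ and $M_{jk}=E[\phi\mathbf 1\{\hat Y=k\}\mid Y=j]$. If $H=1$, then $\phi\ge2S_Y-1$. If $H=0$, then $S_Y\le\min(1/2,1-\hat S)$, so $-\phi\ge2S_Y-1$. Consequently

$$M_{jj}-\sum_{k\ne j}M_{jk}\ge2C_{jj}-1\ge\gamma.$$

So $M$ is invertible. Put $\Theta=M^{-1}F$. As in Varah (1975), consider a row $\Theta_j$ of largest $\ell_1$ norm. It satisfies $1\ge\|(M\Theta)_j\|_1\ge\gamma\|\Theta_j\|_1$. Hence $\psi_b=\phi\,\Theta_{\hat Yb}$ satisfies Eq. 3 with $V=\gamma^{-2}$. For a calibrated source, $\gamma\ge2\lambda-1$ by Lemma 1.

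**(b)** Define $Av=E[v_Y\mid Z_m]$, as a map from $(\mathbb R^K,\|\cdot\|)$ to $L^2(P)$. Its adjoint is $(A^*\psi)_k=E[\psi\mid Y=k]$, and the smallest eigenvalue of $A^*A$ is $\lambda(Z_m)$. Set $\psi_b=A(A^*A)^{-1}F_{\cdot b}$. Then $A^*\psi_b=F_{\cdot b}$ and $E\psi_b^2\le\|F_{\cdot b}\|^2/\lambda(Z_m)$. Since $\sum_b\|F_{\cdot b}\|^2\le1$ and $dQ/dP\le W$, Eq. 3 holds with $V=W/\lambda(Z_m)$. □

## D Proof of Theorem 3

We describe some sources by a finite list of nonnegative vectors, called *atoms*. An atom $x$ is drawn with probability proportional to $\|x\|_1$, and $S=x/\|x\|_1$. The prior is then proportional to the sum of the atoms.

**(a)** Use the atoms

$$\varepsilon(e_1+e_2),\qquad\varepsilon^2(e_1+e_3),\qquad e_2.$$

The prior is proportional to $(\varepsilon+\varepsilon^2,\,1+\varepsilon,\,\varepsilon^2)$. Also $C_{11}=C_{33}=1/2\le C_{22}$. By Lemma 3, $\lambda\to1/2$ as $\varepsilon\to0$.

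Given either $Y=1$ or $Y=3$, we have $(\hat Y,\hat S)=(1,1/2)$ almost surely. The targets concentrated on these two classes therefore have the same report, and their accuracies are $1$ and $0$.

**(b)** Let $G_+=\{1,\dots,n\}$ and $G_-=\{n+1,\dots,2n\}$. Let $v$ equal $\pm1$ on $G_\pm$. Generate $S$ as follows.

- With probability $2/3$, choose $i\in G_+$ and $j\in G_-$ independently and uniformly. Set $S=(e_i+e_j)/2$.
- With probability $1/3$, choose a uniform set $D$ containing $m$ classes from each group, and an independent uniform sign $\sigma$. Set
$$S=\frac{2\cdot\mathbf 1_D+\mathbf 1_{G_\sigma\setminus D}}{n+3m}.$$

The law of $S$ is invariant under permutations within the groups and under exchange of the groups. So the prior is uniform, and $E[SS^\top]$ preserves three orthogonal subspaces: the constants, the span of $v$, and the vectors $z$ that sum to zero on each group. On these,

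$$I_S(\mathbf 1)=1,\qquad I_S(v)=\frac13\Big(\frac{n-m}{n+3m}\Big)^2,\qquad I_S(z)\ge\frac23\cdot\frac{Ez_i^2+Ez_j^2}4=\frac{\|z\|^2}3.$$

Since $\|v\|=1$, this gives the stated value of $\lambda$.

In the first case, $\langle v,S\rangle=0$. In the second case, $\langle v,S\rangle=\sigma(n-m)/(n+3m)$, while $Z_m$ is a function of $D$ alone. Thus $E[v_Y\mid Z_m]=0$, and the weights $w=\mathbf 1+\delta v$ leave the law of $Z_m$ unchanged.

In both cases $\hat Y\in G_+$, so

$$Q(H=1\mid Z_m)=\frac{w_{\hat Y}\hat S}{E[w_Y\mid Z_m]}=(1+\delta)\hat S.$$

The accuracy claims follow from $E\hat S\ge1/3$.

**Splitting classes.** The next operation is used for (c) and for uniform priors. Replace class $k$ by $n_k$ copies, ordered lexicographically. Draw uniform copy indices $U_k$, independently of each other and of $(S,Y)$. Set $Y'=(Y,U_Y)$ and $S'=\sum_kS_ke_{(k,U_k)}$. This source is calibrated. If $\bar u_k$ is the average of a vector $u$ over the copies of $k$, then

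$$I_{S'}(u)=I_S(\bar u)+\sum_kE[S_k^2]\operatorname{Var}(u_{k,U_k})\ge\lambda\|u\|^2. \tag{4}$$

The inequality uses Lemma 1 and $\|u\|^2=\|\bar u\|^2+\sum_kp_k\operatorname{Var}(u_{k,U_k})$.

Give each copy the weight of its parent. Then $H$ is unchanged, and the new report is a function of the old report and $U$. So splitting preserves invisibility and accuracies. It turns any rational prior into a uniform one, and the parameters in (a) and (c) can be chosen rational.

**(c)** Choose $a$ with $2\ell-1<a<(1-g)/2$, and put $\rho=a/(1-a)<1$. Choose an odd $L$ so large that $\xi=\rho^L/(1+\rho^L)$ satisfies $1-\xi>\ell$. On classes $0,\dots,L$, and for small $\varepsilon>0$, use the atoms

$$\begin{aligned}
&\big(1-\xi-(1-a)\varepsilon\big)e_0,\\
&\big(a\varepsilon^j-(1-a)\varepsilon^{j+1}\big)e_j\quad\text{and}\quad(1-a)\varepsilon^j(e_{j-1}+e_j)\qquad(1\le j\le L),\\
&x^*=\xi e_0+(1-a)\varepsilon^{L+1}e_L.
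\end{aligned}$$

Class $j$ has total mass $\varepsilon^j$. As $\varepsilon\to0$, we have $C_{00}\to1$ and $C_{jj}\to(1+a)/2>\ell$ for $j\ge1$. By Lemma 3, we can fix $\varepsilon$ with $\lambda\ge\ell$ and $1-\xi-\varepsilon\ge\ell$.

Now split class $0$ into $n_0$ copies, with one change: on $x^*$, spread the score of class $0$ evenly over all its copies. In Eq. 4, the coefficient $E[S_0^2]$ becomes

$$E\big[S_0^2\,\mathbf 1\{\text{atom}\ne x^*\}\big]\ge(1-\xi-\varepsilon)p_0.$$

So the new source still has $\lambda\ge\ell$. Take $n_0$ so large that $\xi/n_0<(1-a)\varepsilon^{L+1}$. The prediction on $x^*$ is then $L$.

Treating the copies of $0$ as one group, the predictions behave as follows.

- Class $j\ge1$ is predicted correctly with probability $a$, and as $j-1$ otherwise.
- Group $0$ is predicted correctly with probability $1-\xi$, and as $L$ otherwise.

Put $y_0=1+\rho^L$ and $y_j=\rho^{j-1}+\rho^j$ for $j\ge1$. Mass $y_j$ on class $j\ge1$ sends $\rho^j$ to prediction $j$ and $\rho^{j-1}$ to prediction $j-1$. Mass $y_0$, spread evenly over group $0$, sends $1$ to prediction $0$ and $\rho^L$ to prediction $L$.

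Let $Q^+(Y)$ be proportional to $y$ on even indices and zero elsewhere. Let $Q^-(Y)$ be proportional to $y$ on odd indices and zero elsewhere. Since $L$ is odd, both give prediction $j$ the probability $\rho^j/\sum_{i=0}^L\rho^i$. Under both, predictions within group $0$ are uniform. Their accuracies are $1/(1+\rho)=1-a$ and $a$, which differ by $1-2a>g$. □

## E Proof of Theorem 4

Theorems 1 and 3, together with Eq. 1, give the last column of the table. Theorem 1 gives the lower bounds in the middle column. We now show that these bounds are approached.

For $m\ge1$, let $\ell^*$ be the corresponding threshold, $1/2$ or $1/3$. For any $\ell_0<\ell^*$, Theorem 3 supplies a source with $\lambda\ge\ell_0$ and a vector $v\ne0$ with $I_{Z_m}(v)=0$, namely the difference of the two weight vectors. This settles the case $\ell<\ell^*$.

For $\ell\ge\ell^*$, replace $S$ by $e_Y$ with probability $t=(\ell-\ell_0)/(1-\ell_0)$, using an independent coin. The new source is calibrated and has $\lambda\ge t+(1-t)\ell_0=\ell$. Revealing the coin can only increase $I_{Z_m}(v)$, so the new source has $I_{Z_m}(v)\le t\|v\|^2$. As $\ell_0\uparrow\ell^*$, the value $t$ tends to $2\ell-1$ or $(3\ell-1)/2$, respectively.

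For $m=0$, take $K$ equally likely classes. Let $S=e_Y$ with probability $\ell$, and let $S$ be the uniform vector otherwise. Then $\lambda=\ell$. Class $1$ is always predicted correctly, and $P(\hat Y=1)\ge1-\ell$. Hence

$$\frac{I_{Z_0}(e_1)}{\|e_1\|^2}\le\frac1{K(1-\ell)}\to0\quad\text{as }K\to\infty.\qquad\square$$

## F Proof of Theorem 5

The upper bounds follow from Theorems 1 and 2 and from $\mathrm{Err}\le1$.

For the lower bounds we use Assouad's method (see Tsybakov, 2009). Put $J=B-2$. Suppose that targets $Q_\omega$, indexed by $\omega\in\{\pm1\}^J$, satisfy three conditions:

1. Each of $J$ designated bins always has mass at least $1/(4J)$.
2. The accuracy in designated bin $b$ depends only on $\omega_b$, and its two values differ by at least $\Delta$.
3. If $\omega$ and $\omega'$ differ in one coordinate, the $\chi^2$ divergence between the laws of one report is at most $1/(2N)$.

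By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the $N$-sample laws of such neighbours have total variation distance at most $1/2$. Averaged over a pair that differs in coordinate $b$, the expected error of $\hat c_b$ is then at least $\Delta/4$. Averaging over $\omega$ shows that the risk is at least $\Delta/16$.

**(a)** Put $a=\ell+(2\ell-1)/4$ and $\beta=2a-1$. Then $\ell<a\le7/8$ and $\beta=\frac32(2\ell-1)$. Choose an even $L\ge2/\beta^2$.

Both the classes and the inputs are $0,\dots,JL+1$. Class $0$ produces input $0$. Class $j\ge1$ produces input $j$ with probability $a$, and input $j-1$ otherwise. Let $S$ be the source posterior. We allow the estimator to see the input itself.

For $1\le b\le J$, call $\{(b-1)L+1,\dots,bL\}$ segment $b$. Define the prior by $p_{j+1}=\varepsilon r_jp_j$, where $r_j=b$ for odd $j$ in segment $b$, and $r_j=2B$ otherwise. As $\varepsilon\to0$, we have $C_{00}\to1$ and $C_{jj}\to a$ for $j\ge1$. By Lemma 3, for small $\varepsilon$ we have $\lambda\ge\ell$, and input $j$ is predicted as $j$.

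The odd inputs of segment $b$ share the confidence $s_b=a/(a+(1-a)\varepsilon b)$. Every other input has confidence below all the $s_b$ or equal to one. So $B$ intervals can isolate each $s_b$.

For $0<\delta\le1/2$, set

$$Q_\omega(Y=j)=\frac{1+\delta\omega_b(-1)^{j+1}}{JL}\quad\text{for $j$ in segment $b$},$$

and give classes $0$ and $JL+1$ no mass. Bin $b$ has mass $(1+\beta\delta\omega_b)/(2J)\ge1/(4J)$ and accuracy $a(1+\delta\omega_b)/(1+\beta\delta\omega_b)$. The two accuracies differ by at least $4a(1-a)\delta\ge7\delta/16$.

Flipping $\omega_b$ changes the probabilities of $L-1$ interior inputs by $2\beta\delta/(JL)$ each. It changes those of two boundary inputs by at most $2\delta/(JL)$ each. All these inputs have probability at least $1/(16JL)$. Hence

$$\chi^2\le\frac{64\delta^2(\beta^2+2/L)}J\le\frac{128\beta^2\delta^2}J.$$

Taking $\delta=\min\{1/2,\sqrt{J/N}/(16\beta)\}$ satisfies condition 3 and proves (a).

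**(b)** Take $J$ equally likely copies of the source in Theorem 3(b), on disjoint sets of classes. In copy $b$, replace each vector $(e_i+e_j)/2$ by

$$(1-\eta_b)\frac{e_i+e_j}2+\eta_bu_b,$$

where $u_b$ is uniform on the classes of that copy and the $\eta_b>0$ are small and distinct. This keeps the symmetries, the predicted class and the identity $\langle v,S\rangle=0$. The resulting confidences $s_b$ are distinct and exceed $2/5$.

Next, replace $S$ by $e_Y$ with probability $t=3\ell-1\le1/2$. As $n\to\infty$ and $\max_b\eta_b\to0$,

$$\lambda\to t+\frac{1-t}3>\ell.$$

So we can fix these parameters with $\lambda\ge\ell$. The confidence takes the $J+2$ values $2/(n+3m),s_1,\dots,s_J,1$. Give each value its own bin.

On copy $b$, use the weights $\mathbf 1+\delta\omega_bv$, with $0<\delta\le1/2$. As in Appendix D, the target density of $Z_m$ relative to the source equals one on reports with $\hat S<1$. On the report $e_k$ it equals $w_k$.

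The bin containing $s_b$ therefore has mass $2(1-t)/(3J)\ge1/(3J)$ and accuracy $(1+\delta\omega_b)s_b$. So we may take $\Delta=4\delta/5$. Flipping one sign gives $\chi^2\le8t\delta^2/J$. Taking $\delta=\min\{1/2,\sqrt{J/(16tN)}\}$ satisfies condition 3 and proves (b). □
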